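# A short proof for k-center problems with minimum coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lim, Rodrigues, Wang and Xu gave approximation algorithms for three metric location problems in which every center must cover at least $q$ clients, each with and without center weights and costs. We derive all twelve of their factors from one pricing of the clients. With unit weights and costs, the clients of positive price form a 2-approximation for the two $k$-center variants. With any non-negative weights and costs, a greedy choice of disjoint, fully paid balls gives a 3-approximation for all three problems. This also lowers their factors $4$, $2\beta+1$ and $3\beta+1$ to $3$, where $\beta$ is the ratio of the largest weight to the smallest. The tools are known primal–dual ones, and everything needed from them is proved here, as are the three hardness results of Lim et al.

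*Keywords:* Approximation algorithm; $k$-center problem; Minimum coverage; Primal–dual method

## 1. Introduction

In the $k$-center problem, we are given a finite metric space $(V,d)$ and must choose at most $k$ centers so that every vertex is close to one of them. Hochbaum and Shmoys gave a 2-approximation algorithm [9], and no smaller factor is possible unless $\mathcal P=\mathcal{NP}$ [11]. They also obtained the factor 3 for the version with costs and for the $k$-supplier problem [10].

Lim, Rodrigues, Wang and Xu [13] added the requirement that each center cover at least $q$ clients, where a client may count for several centers. Gørtz studied their problems for asymmetric distances [8]. In a related model, each client counts for only one center. There, without weights or costs, Aggarwal et al. obtained the factor 2 for the center version [1], and Ahmadian and Swamy obtained the factor 3 for the supplier version [2].

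The problems of [13] can be stated together. We are given non-empty sets $S\subseteq V$ of possible centers and $D\subseteq V$ of demands, a budget $k$, and an integer $q\ge0$. Each $v\in S$ has a weight $w(v)\ge0$ and a cost $c(v)\ge0$. All data are rational. For a function $f$ and a set $X$, write $f(X)=\sum_{x\in X}f(x)$. The *ball* of $v\in S$ at threshold $R$ is
$$B_R(v)=\{u\in D:\ w(v)\,d(u,v)\le R\}.$$

A *solution* is a set $U\subseteq S$ with $c(U)\le k$. Its *radius*, which is to be minimized, is the least $R$ for which the balls $B_R(r)$, $r\in U$, cover $D$ and each satisfies the relevant condition below. The radius is infinite if there is no such $R$.

- In the *$q$-all-coverage $k$-center problem*, $S=D=V$, and we require $|B_R(r)|\ge q$.
- In the *$q$-coverage $k$-center problem*, $S=D=V$, and we require $|B_R(r)\setminus U|\ge q$.
- In the *$q$-coverage $k$-supplier problem*, $S$ and $D$ partition $V$, and we require $|B_R(r)|\ge q$.

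In the *basic* case, all weights and costs equal 1. We denote the optimal radius by $OPT$ and assume that it is finite. Throughout, $p=q+1$ for the $q$-coverage $k$-center problem, and $p=q$ for the other two.

Our proof uses the threshold technique of [10] and the one-pass pricing rule of Bar-Yehuda and Even [3]. Pricing followed by a greedy choice of disjoint balls, as in Vitali's covering lemma, is the method of Charikar and Panigrahy for the sum of radii [4], who adapted it from Jain and Vazirani [12]. It was applied to balls containing enough clients in [1,2]. The closest earlier argument is the procedure PDAlg of [2, Section 2.1], again for the sum of radii. Our contribution is to observe that this method handles the weights, the budget and the coverage conditions of [13] at once, and that the same prices also give the factor 2.

Section 2 states the results, Section 3 gives the algorithms and their analysis, and Section 4 concludes. The hardness reduction is in Appendix A.

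## 2. Main results

The main result of [13] consists of twelve approximation factors and the lower bounds 2, 2 and 3 for the three basic problems. Table 1 compares those factors with the ones proved here. Since $\beta\ge1$, each of ours is at least as good. Theorem 1 gives the lower bounds, Theorem 3 gives the two entries equal to 2, and Theorem 4 gives the other ten.

**Table 1.** Approximation factors, with those of [13] in parentheses where they differ

| | Basic | Weights | Costs | Weights + costs |
|---|---|---|---|---|
| $q$-All-coverage $k$-center | 2 | 3 | 3 | 3 ($2\beta+1$) |
| $q$-Coverage $k$-center | 2 | 3 (4) | 3 (4) | 3 ($3\beta+1$) |
| $q$-Coverage $k$-supplier | 3 | 3 | 3 | 3 ($2\beta+1$) |

Here $\beta$ is the largest weight divided by the smallest.

The proof in [13] analyzes eight approximation algorithms and uses five kinds of auxiliary graph. In general, it selects well-separated vertices and then shifts each one to a neighboring center. The shift causes two difficulties. The cheapest neighbor need not have the smallest weight, which introduces $\beta$. Also, one shifted center may land among the vertices counted for another, which calls for further constructions and introduces the factor 4.

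The proof below has no shift and no auxiliary graph. Costs are used only to set prices, and weights only to define and order the balls. Disjointness of the chosen balls then gives the budget bound and keeps centers out of one another's balls.

## 3. k-Center and k-supplier problems with minimum coverage

We first state the lower bounds. The only outside fact they use is the $\mathcal{NP}$-completeness of *Dominating Set* [7].

**Theorem 1.** *Fix an integer $q\ge0$ and $\varepsilon>0$. Unless $\mathcal P=\mathcal{NP}$, neither of the two basic $k$-center variants has a $(2-\varepsilon)$-approximation algorithm, and the basic $q$-coverage $k$-supplier problem has no $(3-\varepsilon)$-approximation algorithm.*

**Proof.** See Appendix A.

For the upper bounds, $q$ may be part of the input. Note that $OPT$ is one of the at most $|V|^2$ numbers $w(v)d(u,v)$. We run each algorithm with every such number as the threshold $R$. Among the outputs of cost at most $k$, we keep one of smallest radius. It therefore suffices to analyze the run with $R=OPT$. We abbreviate $B_R(v)$ to $B(v)$.

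Algorithm 1 disregards balls that are too small. It then gives each demand, in turn, the highest price that overpays no remaining ball.

> **Algorithm 1** Prices at threshold $R$
>
> 1. Let $A=\{v\in S: |B(v)|\ge p\}$. If the balls of $A$ do not cover $D$, reject $R$.
> 2. Start with $y=0$. For each $u\in D$ in turn, set
> $$y(u)\leftarrow\min\{c(v)-y(B(v)):\ v\in A,\ u\in B(v)\}.$$
> 3. Return $y$ and $T=\{v\in A: y(B(v))=c(v)\}$.

We call the balls of $T$ *tight*. If the costs are integers, then so are the prices. Since costs and budget can be scaled to integers, the algorithm runs in polynomial time.

**Lemma 2.** *The threshold $R=OPT$ is not rejected. At this threshold, $y\ge0$, the tight balls cover $D$, and $y(D)\le k$.*

**Proof.** Let $U^*$ be an optimal solution. Its balls cover $D$, and each has at least $p$ vertices. (In the $q$-coverage $k$-center problem, a ball contains its own center as well as $q$ non-centers.) So $U^*\subseteq A$, and $R$ is not rejected.

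Step 2 maintains $y\ge0$ and $y(B(v))\le c(v)$ for all $v\in A$. Pricing $u$ gives equality for some ball containing $u$, and equality persists because prices never fall. Hence the tight balls cover $D$. Finally,
$$y(D)\le\sum_{v\in U^*}y(B(v))\le c(U^*)\le k.\qquad\square$$

### 3.1. Any q with unit weights and costs

In the two basic $k$-center variants, every price is 0 or 1, and the prices themselves indicate the centers.

**Theorem 3.** *Returning $U=\{u\in V:y(u)=1\}$ after Algorithm 1 gives a 2-approximation for the basic $q$-all-coverage and $q$-coverage $k$-center problems.*

**Proof.** Let $R=OPT$. By Lemma 2, $|U|=y(V)\le k$, and every vertex lies in a tight ball. A tight ball has diameter at most $2R$ and at least $p$ vertices. Its total price is 1, so it contains exactly one vertex of $U$. Hence every vertex is within $2R$ of a center, and every center is within $2R$ of itself and of at least $p-1$ non-centers. Thus $U$ has radius at most $2R$ in either problem. $\square$

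### 3.2. Any q with general weights and costs

In general, we take the centers from $T$, giving preference to small weights.

> **Algorithm 2** Centers at threshold $R$
>
> 1. Obtain $T$ from Algorithm 1, and let $U=\emptyset$.
> 2. Scan $T$ in order of non-decreasing weight. Add $v$ to $U$ if $B(v)$ is disjoint from $B(r)$ for every $r$ already in $U$.
> 3. Return $U$.

**Theorem 4.** *Algorithm 2 gives a 3-approximation for each of the three problems, with any non-negative weights and costs.*

**Proof.** Let $R=OPT$. The balls of $U$ are tight and disjoint, so Lemma 2 gives
$$c(U)=\sum_{r\in U}y(B(r))\le y(D)\le k.$$

Each $r\in U$ has $|B(r)|\ge p\ge q$. In the $q$-coverage $k$-center problem, every center lies in its own ball. By disjointness, $r$ is then the only center in $B(r)$, and $|B(r)\setminus U|\ge p-1=q$. So minimum coverage holds at threshold $R$, and hence at $3R$.

Finally, let $u\in D$. By Lemma 2, $u\in B(v)$ for some $v\in T$. There is an $r\in U$ with $w(r)\le w(v)$ whose ball meets $B(v)$: either $v$ itself or a center that blocked it. For $x\in B(r)\cap B(v)$, the triangle inequality gives
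$$w(r)\,d(u,r)\le w(v)\,d(u,v)+w(v)\,d(x,v)+w(r)\,d(x,r)\le3R.$$
Thus $U$ has radius at most $3R$. $\square$

## 4. Conclusion

One pricing lemma yields all the approximation factors of [13] and improves five of them. By Theorem 1, the factors in the first column and the last row of Table 1 are optimal unless $\mathcal P=\mathcal{NP}$. For $q=0$, both $k$-center variants with costs become the metric $k$-center problem with costs. Chuzhoy et al. showed that this problem is $\mathcal{NP}$-hard to approximate within $3-\varepsilon$ for every $\varepsilon>0$ [5,6], so the factor 3 is optimal in that case too. For the two $k$-center variants with weights alone, the bounds proved here leave a gap between 2 and 3.

## Appendix A. Proof of Theorem 1

We use the classical reductions for $k$-center [11] and $k$-supplier [10]. The appendix of [13] meets the coverage requirement by adding dummy demands. Here we copy vertices, which serves for all three problems.

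**Proof.** Take an instance of *Dominating Set*: a graph on a non-empty set $X$ and an integer $k\ge1$. Write $x\sim x'$ if $x$ and $x'$ are equal or adjacent. Let $D$ consist of $q+1$ copies of each vertex of $X$, and keep the budget $k$.

For the $k$-center variants, let $V=S=D$ and $\rho=2$. Two distinct points, which are copies of $x$ and $x'$, have distance 1 if $x\sim x'$ and distance 2 otherwise. This is a metric.

For the $k$-supplier problem, let $S=X$ and $\rho=3$. The distance from a supplier $x$ to a copy of $x'$ is 1 if $x\sim x'$ and 3 otherwise. Distinct points on the same side have distance 2. This is a metric, because two steps of length 1 end on the side where they began.

In each problem a single center has finite radius, so $OPT$ is finite. Suppose the graph has a dominating set of size at most $k$. Open its vertices, using one copy of each in the $k$-center variants. Every demand is then within distance 1 of a center. Every center is within distance 1 of at least $q$ copies of its vertex that are not centers. So $OPT\le1$.

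Conversely, in a solution of radius less than $\rho$, every demand is within distance 1 of a center. The vertices of $X$ underlying the centers then form a dominating set of size at most $k$.

A $(\rho-\varepsilon)$-approximation algorithm therefore returns a solution of radius less than $\rho$ exactly when such a dominating set exists. It would decide *Dominating Set* in polynomial time. $\square$
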